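# A short proof of the basis theorem for function fields defined by linearized polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matthews and Peachey construct compressed sensing matrices from function fields $L(y)=x^u$ over $\mathbb{F}_{q^r}$, where $L$ is a separable linearized polynomial that splits over $\mathbb{F}_{q^r}$ and $u$ divides $\frac{q^r-1}{q-1}$. Their main theorem gives explicit bases for the Riemann-Roch spaces of all divisors supported on the zeros and the pole of $x$. We prove this theorem in full from the fact that the residues of one differential sum to zero. The proof uses no integral basis, no decomposition of the space, no genus formula, and no Riemann-Roch dimension count. We also recover their sensing matrices from the norm-trace function field.

## 1 Introduction

In compressed sensing, a sparse vector is recovered from its image under a matrix with few rows. One measure of the quality of such a matrix is its coherence, the largest absolute inner product of two distinct normalized columns. DeVore [2] obtained matrices of small coherence from polynomials over finite fields, and Li, Gao, Ge, and Zhang [4] replaced the polynomials by the elements of a Riemann-Roch space. To write these matrices down, one needs a basis of that space. Matthews and Peachey [7, Theorem 2.2] supply such bases for the function fields $L(y)=x^u$ described in Section 2 and for divisors $G$ supported on the zeros and the pole of $x$. Their result extends that of Maharaj, Matthews, and Pirsic [6] for the Hermitian function field.

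The proposed functions are easily seen to be independent elements of $\mathcal{L}(G)$. The work lies in showing that they span, and there are four earlier approaches to bases of this kind.

- Matthews and Peachey [7] expand a function in an integral basis, locate the poles of each coefficient, and extract a basis from a larger spanning set.
- Hu and Yang [3, Theorem 5] count lattice points and compare the count with the Riemann-Roch Theorem for divisors of large degree. They then descend to smaller divisors.
- Tenório and Tizziotti [10] determine a generating set of a generalized Weierstrass semigroup, by induction on the number of places, and apply structure theorems for such semigroups. See also [8, Theorem 3.1].
- Maharaj [5, Theorem 2.2] decomposes the Riemann-Roch space of a Galois-invariant divisor of a Kummer extension into spaces of the rational subfield. One then computes the $u$ restricted divisors and finds a basis for each of their spaces. This is the shortest earlier route that we know. See [11, Section 3.1] for a recent use of it.

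Our proof avoids splitting a function into components and avoids computing the dimension in advance. We look at a single integer attached to $f\in\mathcal{L}(G)$, its valuation at infinity. If no proposed basis element has this valuation, then $f$ yields a differential whose only pole is simple, which is impossible. This observation, Lemma 2.1, replaces the integral basis, the lattice count, the semigroup, or the decomposition theorem. What remains is cancellation of leading terms.

The theorem and the individual tools are known, and our contribution is the short argument. Excluding a pole order by means of a differential is the classical criterion for Weierstrass gaps. The closest use of that idea for these curves that we know is [10, Section 4], following [1], where explicit functions and a canonical divisor enter the computation of the semigroup. Selecting a basis by distinct valuations at one place is also standard, and appears in [3, 6, 7].

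Section 2 proves the basis theorem. Section 3 derives the sensing matrices, and Section 4 contains final comments.

**Notation.** Let $F/K$ be a function field over a finite field. We write $v_P$ for the valuation at a place $P$ and $(f)$ for the divisor of $f\neq0$. For a divisor $G$, the space $\mathcal{L}(G)$ consists of $0$ and all $f$ with $(f)\ge -G$, and $\ell(G)$ is its dimension. If $t$ is a local parameter at $P$, the differential $f\,dy$ has valuation $v_P(f\,dy/dt)$.

The residue theorem [9, Corollary 4.3.3] says that, over the algebraic closure of $K$, the residues of a differential sum to zero. A simple pole has nonzero residue, so:

> *If a differential has a simple pole at a place of degree one, then it has another pole.*

Remark 2.3 shows how to do without even this fact.

## 2 Bases for Riemann-Roch spaces of function fields defined by linearized polynomials

Fix a prime power $q$, an integer $r\ge2$, and a positive divisor $u$ of $\frac{q^r-1}{q-1}$. In particular, $\gcd(u,q)=1$. Put $K:=\mathbb{F}_{q^r}$. Let $L\in K[y]$ be a separable linearized polynomial of degree $q^d$ whose set of roots $\mathcal{B}$ lies in $K$, and let $F:=K(x,y)$, where

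$$L(y)=x^u. \tag{1}$$

We first recall the divisors of $x$ and $y-\beta$, for $\beta\in\mathcal{B}$. At a zero $P$ of $y-\beta$, equation (1) gives $u\,v_P(x)=v_P(y-\beta)$. At a pole $P$ of $y$, it gives $u\,v_P(x)=q^d v_P(y)$. In both cases $u$ divides the ramification index of $P$ over $K(y)$. Since $[F:K(y)]\le u$, this degree equals $u$ and $P$ is totally ramified. Hence $y-\beta$ has a single zero $P_{0\beta}$, the function $y$ has a single pole $P_\infty$, these places have degree one, and

$$(x)=\sum_{\beta\in\mathcal{B}}P_{0\beta}-q^dP_\infty,\qquad (y-\beta)=uP_{0\beta}-uP_\infty. \tag{2}$$

Write $v_\beta$ and $v_\infty$ for the valuations at $P_{0\beta}$ and $P_\infty$. Because $u\ne0$ in $K$, differentiating the local expansions of $y$ gives

$$v_\beta(dy)=u-1,\qquad v_\infty(dy)=-u-1,\qquad v_P(dy)\ge0\ \text{ at all other places } P. \tag{3}$$

**Lemma 2.1.** *Let $w\in F\setminus\{0\}$. Suppose that, apart from $P_\infty$, the function $w$ has poles only at the places $P_{0\beta}$, each of order less than $u$. Then $v_\infty(w)$ is not a positive multiple of $u$.*

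*Proof.* Suppose $v_\infty(w)=uk$ with $k\ge1$. By (3), the differential $y^{k-1}w\,dy$ has no pole away from $P_\infty$. Its valuation at $P_\infty$ is $-u(k-1)+uk-u-1=-1$, contrary to the residue theorem. □

**Theorem 2.2** ([7, Theorem 2.2])**.** *Let $F/K$ be as in (1), and let $G=a_\infty P_\infty+\sum_{\beta\in\mathcal{B}}a_\beta P_{0\beta}$ have arbitrary integer coefficients. Put $m_{\beta,i}:=\left\lfloor\frac{a_\beta+i}{u}\right\rfloor$. For each pair of integers $(i,c)$ with*

$$0\le i\le u-1,\qquad -\sum_{\beta\in\mathcal{B}}m_{\beta,i}\le c\le\left\lfloor\frac{a_\infty-iq^d}{u}\right\rfloor, \tag{4}$$

*choose any integers $e_\beta\ge-m_{\beta,i}$ with sum $c$, and set $f_{ic}:=\prod_{\beta\in\mathcal{B}}(y-\beta)^{e_\beta}$. Then the functions $x^if_{ic}$ form a $K$-basis of $\mathcal{L}(G)$. In particular,*

$$\ell(G)=\sum_{i=0}^{u-1}\max\left\{\left\lfloor\frac{a_\infty-iq^d}{u}\right\rfloor+\sum_{\beta\in\mathcal{B}}\left\lfloor\frac{a_\beta+i}{u}\right\rfloor+1,\ 0\right\}.$$

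*Proof.* By (2) and (4),

$$(x^if_{ic})=\sum_{\beta\in\mathcal{B}}(i+ue_\beta)P_{0\beta}-(iq^d+uc)P_\infty\ \ge\ -G.$$

Every integer is uniquely of the form $iq^d+uc$ with $0\le i\le u-1$ and $c\in\mathbb{Z}$. Thus the $x^if_{ic}$ are elements of $\mathcal{L}(G)$ with distinct valuations at $P_\infty$, and so they are linearly independent.

Suppose they do not span. Since $\mathcal{L}(G)$ is a finite set, we may choose $f\in\mathcal{L}(G)$ outside their span with $v_\infty(f)$ as large as possible. Write $-v_\infty(f)=iq^d+uc$ with $0\le i\le u-1$. The upper bound on $c$ in (4) holds because $f\in\mathcal{L}(G)$. For the lower bound, set

$$w:=f\,x^{-i}\prod_{\beta\in\mathcal{B}}(y-\beta)^{m_{\beta,i}}.$$

Then

$$v_\beta(w)\ge u\,m_{\beta,i}-(a_\beta+i)>-u,\qquad v_\infty(w)=-u\Big(c+\sum_{\beta\in\mathcal{B}}m_{\beta,i}\Big),$$

and $w$ has no pole at any other place. Lemma 2.1 gives $c+\sum_\beta m_{\beta,i}\ge0$, so $(i,c)$ satisfies (4).

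Now $f$ and $x^if_{ic}$ have the same valuation at the degree one place $P_\infty$. For some $\lambda\in K$, the function $f-\lambda x^if_{ic}$ therefore has larger valuation there. It still lies in $\mathcal{L}(G)$ and outside the span, contrary to the choice of $f$. Counting the pairs in (4) gives the dimension. □

**Remark 2.3.** *Lemma 2.1 can also be checked without differentials. As $u\mid q^r-1$, the Galois group of $F/K(y)$ consists of the $u$ maps $\sigma:x\mapsto\zeta x$ with $\zeta^u=1$. They fix $P_\infty$ and every $P_{0\beta}$. Suppose $v_\infty(w)=uk>0$, and put $T:=\sum_\sigma\sigma(w)\in K(y)$. Then $v_\beta(T)>-u$, which forces $v_\beta(T)\ge0$ because $v_\beta(K(y)^\times)=u\mathbb{Z}$. Thus $T$ has no poles and vanishes at $P_\infty$, so $T=0$. However, $y^kT=\sum_\sigma\sigma(y^kw)$ takes the nonzero value $u\cdot(y^kw)(P_\infty)$ at $P_\infty$, a contradiction. This argument uses the symmetry behind [5], but it needs only the trace.*

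## 3 Compressed sensing matrices

For completeness, we derive the application in [7, Section 3]. The construction and its coherence estimate are those of [2, 4]. The norm-trace function field is the case $L(y)=y+y^q+\dots+y^{q^{r-1}}$, $u=\frac{q^r-1}{q-1}$ of (1). For $r=2$ it is the Hermitian function field.

**Theorem 3.1** ([7, Theorem 3.2])**.** *For each positive integer $s$, the norm-trace function field over $\mathbb{F}_{q^r}$ yields a real $q^{3r-1}\times q^{r\ell(sP_\infty)}$ matrix with unit columns and coherence at most $s/q^{2r-1}$.*

*Proof.* For each $a\in K$, the norm $a^u$ lies in $\mathbb{F}_q$ and is the trace of exactly $q^{r-1}$ elements of $K$. Hence (1) has $N:=q^{2r-1}$ solutions in $K^2$. They are nonsingular because $L'=1$, so they determine $N$ places of degree one other than $P_\infty$.

Index the rows by pairs $(P,\gamma)$, where $P$ is one of these places and $\gamma\in K$. Index the columns by $f\in\mathcal{L}(sP_\infty)$. Let the entry be $N^{-1/2}$ if $f(P)=\gamma$ and $0$ otherwise. This matrix has the stated size and unit columns. For $f\ne h$, the inner product of the two columns is $1/N$ times the number of these places at which $f-h$ vanishes. That number is at most $s$, since the pole divisor of $f-h$ has degree at most $s$. □

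**Corollary 3.2** (cf. [7, Corollary 3.4])**.** *Suppose $k:=\frac{3r-1}{5}$ is an integer, and let $Q_\infty$ be the infinite place of the Hermitian function field over $\mathbb{F}_{q^{2k}}$. For positive integers $s$ and $t$, consider the norm-trace matrix for $sP_\infty$ and the Hermitian matrix for $tQ_\infty$. They have the same size if $r\ell(sP_\infty)=2k\ell(tQ_\infty)$. The coherence bound in Theorem 3.1 is smaller for the first matrix exactly when $s/t<q^{(r-2)/5}$.*

*Proof.* Apply Theorem 3.1 with $(q^k,2)$ in place of $(q,r)$. The Hermitian matrix has $q^{5k}=q^{3r-1}$ rows, $q^{2k\ell(tQ_\infty)}$ columns, and coherence bound $t/q^{3k}$. It remains to note that $2r-1-3k=\frac{r-2}{5}$. □

Both conditions can hold at once, as asserted in [7, Corollary 3.3]. The examples in [7] take the Hermitian function field over $\mathbb{F}_{q^k}$ rather than $\mathbb{F}_{q^{2k}}$, so we give a different one.

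**Example 3.3.** *If $s\ge(u-1)q^d$, then Theorem 2.2 gives*

$$\ell(sP_\infty)=\sum_{i=0}^{u-1}\left(\left\lfloor\frac{s-iq^d}{u}\right\rfloor+1\right)=s+1-\frac{(u-1)(q^d-1)}{2},$$

*because $s-iq^d$ runs through all residues modulo $u$. Take $q=3$ and $r=7$, so that $k=4$. The pair $(u,\deg L)$ is $(1093,729)$ for the norm-trace function field and $(82,81)$ for the Hermitian function field over $\mathbb{F}_{3^8}$.*

*With $s=797487$ and $t=353239$, we get $\ell(sP_\infty)=400000$ and $\ell(tQ_\infty)=350000$. Both matrices have size $3^{20}\times3^{2800000}$. Their coherence bounds are $s/3^{13}<0.51$ and $t/3^{12}>0.66$, respectively.*

## 4 Conclusion

The basis theorem of Matthews and Peachey follows from the divisors of $x$ and $y-\beta$ and the residue theorem applied to $y^{k-1}w\,dy$. The argument treats all coefficients of $G$ and all choices of the functions $f_{ic}$ at once, and the dimension is read off afterward. The proofs of Lemma 2.1 and Theorem 2.2 use neither the additivity of $L$ nor roots of unity. They hold over any finite field $K$, with $\deg L$ in place of $q^d$, provided that $L$ is nonconstant, separable, and split over $K$, and that $u$ is coprime to both $\deg L$ and the characteristic.
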